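\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\usepackage[margin=1in]{geometry}

\def\E{{\rm E}}
\def\T{{\rm T}}
\def\one{{\bf 1}}
\newenvironment{hangref}{\begin{list}{}{\setlength{\itemsep}{0pt}%
\setlength{\parsep}{0pt}\setlength{\leftmargin}{\parindent}%
\setlength{\itemindent}{-\parindent}}}{\end{list}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimal Values of Constrained Mean-Variance Models: Minimax Lower Bounds without Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the optimal value of a Markowitz model can be estimated from $n$ independent normal observations of $k$ assets. Under the budget constraint alone, a rescaled sample minimum variance has relative error of order $n^{-1/2}$ for all $k\le n/2$. We show that linear inequality constraints rule out such a correction. For every $d$-dimensional polytope of fully invested portfolios, the minimax relative error for the minimum variance, over all positive definite covariance matrices, has exact order $n^{-1/2}+\min\{1,d/n\}$, and the sample optimal value attains it. Thus no estimator is uniformly $\sqrt n$-consistent when $d/\sqrt n\to\infty$, and none gains even a logarithmic factor. For long-only portfolios, covariance matrices with condition number $O((\log\log k)^3)$ already give the full lower bound. For large $d$ and $n$, we also prove a lower bound of order $\min\{1,d/n\}$ for each of the three standard mean-variance formulations, with a suitably chosen covariance matrix that is known to the investor. The proofs use recursive secret sharing to hide one bit in the optimal value of a convex quadratic program.
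\end{abstract}

\section{Introduction}\label{sec:intro}

The mean-variance model of Markowitz (1952) is usually solved with estimated parameters, so its reported optimal value is a statistical estimate. Hu (2026) analyzed this estimate for three formulations of the model over a general compact convex feasible set. Under moment and regularity conditions, and for a fixed number $k$ of assets, that paper shows that the error is of order $n^{-1/2}$ in the sample size $n$, and observes that regularizing the weights leaves this rate unchanged. Its experiments also show a large bias when $k$ is comparable to $n$. With $k=50$ and $n=100$, the sample optimal values reported for normal returns are all below half of the true value. In this paper, we ask for how many assets the rate $n^{-1/2}$ can be retained if the sample approximation may be replaced by any estimator at all.

Under equality constraints and normal returns, the bias is easy to repair. The sample minimum variance has a scaled chi-square distribution, and a degrees-of-freedom correction restores the rate $n^{-1/2}$ even when $k$ is proportional to $n$; see Kan and Smith (2008) and El Karoui (2010). In practice, however, investors impose inequalities. Jagannathan and Ma (2003) explained the benefit of forbidding short sales, and Gunther et al. (2026) studied the structure of the resulting portfolio. Fan et al. (2012) bounded the absolute error in the estimated risk under a gross-exposure constraint by a term of order $\sqrt{(\log k)/n}$. The minimum variance can itself be of order $1/k$, so this bound does not control the relative error.

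Known lower bounds leave a gap for such constraints. Guigues et al. (2017) obtained bounds of order $n^{-1/2}$ for confidence intervals on the optimal value of a stochastic program. Koltchinskii and Zhilova (2021) proved that some twice differentiable functionals of a $k$-dimensional normal mean cannot be estimated with error below order $\min\{1,k/n\}$, but their functional may be chosen freely from a smoothness class. The closest result for linear inequalities that we know is due to Blanchard et al. (2018). They showed that a normal mean in the orthant cannot be distinguished from one at squared distance of order $k/(n\log^3k)$ from it. Their proof matches moments coordinate by coordinate, as in Lepski et al. (1999) and Cai and Low (2011). A logarithmic loss in such arguments is often real: for the sum of the absolute values of the means, Cai and Low (2011) gave an estimator that beats the plug-in estimator by a factor of order $\sqrt{\log k}$. One might therefore expect that a refined bias correction saves a power of $\log k$ in the long-only portfolio problem.

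We show that it does not. For normal returns and \emph{every} polytope of fully invested portfolios, the minimax relative error for the minimum variance over all positive definite covariance matrices is of order
\[
n^{-1/2}+\min\{1,d/n\},
\]
where $d$ is the dimension of the polytope and the constants are absolute. The sample optimal value attains this order. The result covers no-short-sale constraints, gross-exposure constraints and position limits. The lower bound applies to all estimators, including those based on shrinkage, resampling or distributionally robust optimization. For a general polytope our hard covariance matrices may be badly conditioned, but for long-only portfolios they need not be. If the condition number is at most $\kappa$, where $\kappa\ge2^{14}$, then no estimator improves on the displayed rate by more than a constant times $(\log k)^{50\kappa^{-1/3}}$. This factor is bounded once $\kappa\ge(\log\log k)^3$. Finally, for large $d$ and $n$ we obtain a lower bound of order $\min\{1,d/n\}$ for all three formulations in Hu (2026), on instances in which only the mean is unknown.

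The main difficulty is that a long-only problem has just one inequality per asset, so the hard functional must be the value of a very small program. We pass one bit down a tree, splitting it at each node by the polynomial secret sharing of Shamir (1979), in the ramp form of Blakley and Meadows (1985). The leaves form a concatenated code (Forney 1966); secret sharing on trees also appears in Mossel and Peres (2003). We describe the nodes by local nonnegative weights, as in the linear programming decoder of Feldman et al. (2005). Our contribution is a strongly convex quadratic program on these weights, with alphabets that grow toward the root. Its size is linear in the number of leaves and its condition number is small. Its optimal value changes by a constant factor with the bit, although noisy observations of all the leaves reveal almost nothing about that bit.

Section \ref{sec:model} introduces the minimum-variance model and bounds the error of its sample approximation. Section \ref{sec:qp} constructs the quadratic program. Section \ref{sec:lower} derives the minimax lower bounds, and Section \ref{sec:alt} treats the three mean-variance formulations. Section \ref{sec:con} discusses what remains open.

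\section{Minimum-Variance Model}\label{sec:model}

Let $\xi\in\Re^k$ be the vector of asset returns, with mean $\mu$ and covariance matrix $\Sigma$. We begin with the problem
\begin{equation}\label{MV}
\mathop{\mbox{minimize}}_{x\in X}\quad x^\T\Sigma x,
\end{equation}
whose optimal value is denoted by $v^*$. Two assumptions are in force throughout the paper.

\begin{assumption}\label{ass:normal}
The observations $\xi_1,\ldots,\xi_n$, where $n\ge2$, are independent with distribution $N(\mu,\Sigma)$, and $\Sigma$ is positive definite.
\end{assumption}

\begin{assumption}\label{ass:poly}
The feasible set $X$ is a known nonempty polyhedron contained in $\{x:\one^\T x=1\}$.
\end{assumption}

A lower bound under Assumption \ref{ass:normal} also holds for any larger class of return distributions. Let $\ell$ be the dimension of the lineality space of $X$, which consists of the directions of the lines contained in $X$. Define
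\[
d=\dim X-\ell,\qquad \psi(n,d)=n^{-1/2}+\min\{1,d/n\}.
\]
A polytope has $\ell=0$ and $d=\dim X$. The budget hyperplane has $\ell=k-1$ and $d=0$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

\subsection{Error of the Sample Approximation}

Let $\hat\Sigma=n^{-1}\sum_{i=1}^n(\xi_i-\hat\mu)(\xi_i-\hat\mu)^\T$, where $\hat\mu$ is the sample mean, and let $v_n=\min_{x\in X}x^\T\hat\Sigma x$. The following upper bound is an elementary consequence of the classical chi-square law for equality constraints.

\begin{proposition}\label{pro:upper}
Suppose that $n\ge2\ell+2$. Let $\nu=n-1-\ell$ and $\tilde v_n=nv_n/\nu$. Then $\E|\tilde v_n/v^*-1|\le2\psi(n,d)$. If $X$ is a polytope, then also $\E|v_n/v^*-1|\le3\psi(n,d)$.
\end{proposition}

\noindent\textbf{Proof.} Let $C=\Sigma^{1/2}X/\sqrt{v^*}$. The ratio $nv_n/v^*$ is distributed as $W=\min_{u\in C}\|Gu\|^2$, where $G$ is an $(n-1)\times k$ matrix with independent standard normal entries. The point $e$ of $C$ nearest to the origin has norm one, and $e^\T u\ge1$ on $C$. Let $V_0$ be the lineality space of $C$, and let $V_1$ be the orthogonal complement of $e$ in the linear span of $C$. Then $V_0\subseteq V_1$, and their dimensions are $\ell$ and $\ell+d$.

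The set $C$ contains $e+V_0$, and each of its points has the form $t(e+u)$ with $t\ge1$ and $u\in V_1$. Hence $W_1\le W\le W_0$, where $W_j=\min_{u\in V_j}\|G(e+u)\|^2$. Since $Ge$ is independent of the restriction of $G$ to $V_1$, the variables $W_0$ and $W_1$ are chi-square with $\nu$ and $\max\{\nu-d,0\}$ degrees of freedom. Therefore
\[
\E|W-\nu|\le\E|W_0-\nu|+\E[W_0-W_1]\le\sqrt{2\nu}+\min\{\nu,d\}.
\]
Dividing by $\nu\ge n/2$ gives the first claim. For a polytope, $v_n=(1-1/n)\tilde v_n$, which gives the second.
\hfill$\Box$

\subsection{Reduction to Testing}

Let $\mathcal C$ be a class of parameters $(\mu,\Sigma)$ on which $v^*\ne0$. We say that \emph{relative error $\Delta$ is unavoidable} on $\mathcal C$ if, for every estimator $\hat v=\hat v(\xi_1,\ldots,\xi_n)$, some member of $\mathcal C$ satisfies
\[
\Pr\{|\hat v/v^*-1|\ge\Delta\}\ge2/5.
\]
The estimator may depend on $X$ and $\mathcal C$. We use the standard method of two priors; see Tsybakov (2009).

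\begin{proposition}\label{pro:test}
(i) Suppose that two finitely supported priors on $\mathcal C$ induce distributions of the sample at total variation distance at most $1/10$. Suppose also that, for some $v>0$ and $\Delta\in(0,1)$, we have $|v^*|\ge v$ under one prior and $|v^*|\le(1-\Delta)v$ under the other. Then relative error $\Delta/2$ is unavoidable on $\mathcal C$.

(ii) In Problem (\ref{MV}), relative error $n^{-1/2}/10$ is unavoidable on the class with $\mu=0$ and condition number of $\Sigma$ at most $2$.
\end{proposition}

\noindent\textbf{Proof.} (i) If the relative error is below $\Delta/2$, then comparing $|\hat v|$ with $(1-\Delta/2)v$ identifies the prior. The two error probabilities of any test sum to at least $9/10$, so one of them exceeds $2/5$.

(ii) Let $x_0$ be the point of $X$ with least norm, $e=x_0/\|x_0\|$ and $t=n^{-1/2}/4$. Since $e^\T x\ge\|x_0\|$ on $X$, the matrices $I$ and $I+tee^\T$ give the optimal values $\|x_0\|^2$ and $(1+t)\|x_0\|^2$. The Kullback-Leibler divergence of the second sample distribution from the first is $n(t-\log(1+t))/2\le1/64$. By Pinsker's inequality, (i) applies with $\Delta=t/(1+t)\ge n^{-1/2}/5$.
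\hfill$\Box$

\section{A Quadratic Program with a Hidden Optimal Value}\label{sec:qp}

In this section we construct a matrix $B$ and two priors $\pi_0,\pi_1$ for a vector $\theta$. The priors are nearly indistinguishable in noise, yet they give well separated optimal values to the problem
\begin{equation}\label{QP}
\mathop{\mbox{minimize}}_{z\ge0}\quad \Phi_\theta(z)=\|z\|^2+\|Bz-\theta\|^2.
\end{equation}

\subsection{Construction}

The construction has two parameters: a large integer $K$, which sets the size, and a power of two $q\ge8$, which controls the condition number. Define
\[
L=\lceil\log_2\log_2K\rceil,\qquad q_i=\min\{2^{i+2},q\}\quad(1\le i\le L),\qquad q_{L+1}=2,
\]
and let $\mathbb F_i$ be the field with $q_i$ elements. Note that $q_1=8$.

Consider a tree with its root at level $L$ and its leaves at level $0$, in which each node $u$ of level $i\ge1$ has one child $uj$ for every $j\in\mathbb F_i$. It has at most $2^{L(L+5)/2}=K^{o(1)}$ leaves. Hence there is an absolute constant $K_0\ge3$ such that, for $K\ge K_0$, a forest of disjoint copies of this tree has $N$ leaves with
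\[
K/2\le N\le K.
\]
We fix such a forest. Let $N_i$ be its number of nodes at level $i$, so that $N_0=N$ and $N_{i-1}=q_iN_i$.

Each node $u$ of level $i$ will carry a symbol $s_u\in\mathbb F_{i+1}$. For $1\le i\le L$ we have $q_{i+1}\le q_i^2$, so we can fix an injection $s\mapsto(\alpha_s,\beta_s)$ from $\mathbb F_{i+1}$ to $\mathbb F_i^2$. A \emph{state} at level $i$ is a pair $\varphi=(s,\zeta)\in\mathbb F_{i+1}\times\mathbb F_i$, which we identify with the polynomial
\[
\varphi(j)=\zeta+\alpha_sj+\beta_sj^2,\qquad j\in\mathbb F_i.
\]
We use two properties of states. Distinct states agree at no more than two points $j$. For fixed $s$ and $j$, the map $\zeta\mapsto\varphi(j)$ is a bijection of $\mathbb F_i$.

A \emph{labeling of type $0$ or $1$} is generated as follows. All roots receive the same symbol, $0$ or $1$ according to the type. A node $u$ of level $i\ge1$ that has received $s_u$ draws $\zeta_u$ independently and uniformly from $\mathbb F_i$. It takes the state $\varphi_u=(s_u,\zeta_u)$ and gives its children the symbols $s_{uj}=\varphi_u(j)$. Let $e_s$ denote the coordinate vector indexed by a symbol $s$. The vector $\theta\in\Re^{8N}$ lists the blocks $\sqrt8\,e_{s_u}$ over all leaves $u$, so $\|\theta\|^2=8N$. Its distributions under the two types are $\pi_0$ and $\pi_1$.

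We now define the program. For each node $u$ of level $i\ge1$, introduce a vector $y_u$ with one nonnegative variable $y_{u\varphi}$ for each state $\varphi$ at that level. Put
\[
p_u=\sum_{\varphi=(s,\zeta)}y_{u\varphi}e_s,\qquad p_{u\to j}=\sum_\varphi y_{u\varphi}e_{\varphi(j)}.
\]
These vectors record the weight that $u$ gives to each value of its own symbol and of the symbol of its $j$-th child. For a leaf $u$, set $p_u=e_{s_u}$, which is part of the data. Let $\omega_1=1$ and $\omega_{i+1}=(q_i-4)\omega_i$. The objective is
\begin{equation}\label{energy}
\sum_{i=1}^L\omega_i\sum_{u\text{ at level }i}\Big[\|y_u\|^2+2(\one^\T y_u)^2+q_i\sum_{j\in\mathbb F_i}\big\|p_{uj}-(1-q_i^{-1})p_{u\to j}\big\|^2\Big]
+\omega_{L+1}\sum_{u\text{ a root}}p_u(1)^2,
\end{equation}
where $p_u(1)$ is the entry of $p_u$ indexed by the symbol $1$.

Substitute $z_u=\sqrt{\omega_i}\,y_u$ at level $i$. The first terms in the brackets add up to $\|z\|^2$. All other terms are sums of squares of affine functions of $z$, and the only nonzero constant terms in these functions are, up to sign, the entries of $\theta$. Thus (\ref{energy}) has the form (\ref{QP}), where $B$ does not depend on the labeling and $\theta$ is padded with zeros. The number of variables is
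\begin{equation}\label{size}
m=\sum_{i=1}^LN_iq_iq_{i+1}=\sum_{i=1}^LN_{i-1}q_{i+1}\le N\sum_{i\ge1}8^{1-i}2^{i+3}\le22N.
\end{equation}

\subsection{Separation of the Optimal Values}

Given a labeling with leaf vector $\theta$, let $z_\theta$ be the point at which each $y_u$ is the indicator vector of $\varphi_u$. The sum $S=\one^\T z_\theta=\sum_{i=1}^LN_i\sqrt{\omega_i}$ is the same for all labelings. Define $\gamma=\prod_{i=1}^L(1-4/q_i)$.

\begin{proposition}\label{pro:gap}
Let $K\ge K_0$ and let $q\ge8$ be a power of two.

(i) For every labeling of type $0$, $\Phi_\theta(z_\theta)=(1-\gamma)N$.

(ii) For every labeling of type $1$, $\Phi_\theta(z_\theta)=N$, and $\Phi_\theta(z)\ge N+\|z-z_\theta\|^2$ for all $z\ge0$.

(iii) We have $S\le N$, $1+\|B\|^2\le5q^3$ and $\gamma\ge\frac1{12}(\log K)^{-8/q}$.
\end{proposition}

\noindent\textbf{Proof.} At $z_\theta$ we have $p_{uj}=p_{u\to j}=e_{s_{uj}}$, so each bracket in (\ref{energy}) equals $1+2+1=4$. Since $4\omega_iN_i=\omega_iN_{i-1}-\omega_{i+1}N_i$, the brackets contribute
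\begin{equation}\label{tele}
\sum_{i=1}^L4\omega_iN_i=N-\omega_{L+1}N_L=(1-\gamma)N.
\end{equation}
The root term is $0$ for type $0$ and $\omega_{L+1}N_L=\gamma N$ for type $1$. This proves (i) and the first part of (ii).

Consider a labeling of type $1$, a node $u$ of level $i\ge1$ and a state $\varphi=(s,\zeta)$. Let $A(\varphi)$ be the number of points at which $\varphi$ and $\varphi_u$ agree. At $z_\theta$, half of the partial derivative of (\ref{energy}) with respect to $y_{u\varphi}$ is
\begin{equation}\label{grad}
\omega_i\Big[1_{\{\varphi=\varphi_u\}}+2-(1-q_i^{-1})A(\varphi)\Big]+\omega_{i+1}1_{\{s=s_u\}}.
\end{equation}
The last term comes from the bracket of the parent when $i<L$. When $i=L$ it comes from the root term, because $s_u=1$. If $\varphi=\varphi_u$, then $A(\varphi)=q_i$, and (\ref{grad}) equals $\omega_i(4-q_i)+\omega_{i+1}=0$. Otherwise $A(\varphi)\le2$, and (\ref{grad}) is nonnegative. The gradient of $\Phi_\theta$ at $z_\theta$ is therefore nonnegative and vanishes on the support of $z_\theta$. For $z\ge0$ it follows that
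\[
\Phi_\theta(z)=N+\nabla\Phi_\theta(z_\theta)^\T(z-z_\theta)+\|z-z_\theta\|^2+\|B(z-z_\theta)\|^2\ge N+\|z-z_\theta\|^2,
\]
which completes (ii).

For (iii), the bound on $S$ follows from (\ref{tele}) and $\omega_i\ge1$. Next, $\|Bz\|^2$ is obtained from (\ref{energy}) by deleting the terms $\|y_u\|^2$ and setting $p_u=0$ at the leaves. For a node $u$ of level $i\ge1$ and any real vector $y_u$, the Cauchy-Schwarz inequality gives
\[
(\one^\T y_u)^2\le q^2\|y_u\|^2,\qquad \|p_{u\to j}\|^2\le q\|y_u\|^2,\qquad \|p_u\|^2\le q\|y_u\|^2.
\]
Bound each squared difference by $2\|p_{uj}\|^2+2\|p_{u\to j}\|^2$. The variables of $u$ then contribute at most $(2q^2+2q^3)\|z_u\|^2$ through the bracket of $u$. Since $\omega_{i+1}\le q\omega_i$, they contribute at most $2q^3\|z_u\|^2$ through the bracket of the parent or the root term. Hence $1+\|B\|^2\le1+2q^2+4q^3\le5q^3$.

Finally, $1-4/q_i\ge(1-2^{-i})(1-4/q)$ and $\prod_{i\ge1}(1-2^{-i})>1/4$. Using $1-t\ge4^{-t}$ on $[0,1/2]$ and $2^L\le3\log K$, we get
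\[
\gamma\ge\tfrac14(2^L)^{-8/q}\ge\tfrac1{12}(\log K)^{-8/q},
\]
as claimed.
\hfill$\Box$

\medskip

The growing alphabets serve two purposes. Small alphabets at the low levels, where most nodes lie, keep the size (\ref{size}) linear in $N$. Large alphabets at the high levels keep the product $\gamma$ away from zero.

\subsection{Indistinguishability of the Priors}

Put $\tau=2^{-12}$ and $a=\tau/(3\sqrt n)$. In the next proposition $\theta$ is drawn once from its prior, independently of all normal variables.

\begin{proposition}\label{pro:hide}
(i) Let $Z$ be a standard normal vector. The distributions of $\tau\theta+Z$ under $\pi_0$ and $\pi_1$ are at total variation distance at most $2^{-9}$.

(ii) Suppose that $8N\le n$. Let $g_1,\ldots,g_n$ be standard normal vectors and $\varepsilon_1,\ldots,\varepsilon_n$ standard normal scalars, all independent. The distributions of $(g_t,\ \varepsilon_t-a\theta^\T g_t)_{t=1}^n$ under $\pi_0$ and $\pi_1$ are at total variation distance at most $1/10$.
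\end{proposition}

\noindent\textbf{Proof.} The padded coordinates carry no information, so we take $\theta\in\Re^{8N}$.

(i) Let $P_{i,s}$ be the density of the blocks of $\tau\theta+Z$ that belong to the subtree of a node of level $i$ with symbol $s$. Let $\bar P_i$ be its average over $s\in\mathbb F_{i+1}$. Put $D_{i,s}=P_{i,s}-\bar P_i$ and $\delta_i=\max_s\|D_{i,s}\|_{L^1}$. At a leaf, distinct mean vectors are at distance $4\tau$, so Pinsker's inequality gives $\delta_0\le4\tau=2^{-10}$.

For $i\ge1$, the subtrees of the children are independent given the state $\varphi=(s,\zeta)$ of the node. Hence
\[
P_{i,s}=\frac1{q_i}\sum_{\zeta\in\mathbb F_i}\ \bigotimes_{j\in\mathbb F_i}\big(\bar P_{i-1}+D_{i-1,\varphi(j)}\big).
\]
Expand the product. Every term with exactly one factor $D$ vanishes after averaging over $\zeta$, because $\varphi(j)$ is uniform on $\mathbb F_i$. If $q_i\delta_{i-1}\le1$, it follows that
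\[
\big\|P_{i,s}-\bar P_{i-1}^{\otimes q_i}\big\|_{L^1}\le(1+\delta_{i-1})^{q_i}-1-q_i\delta_{i-1}\le(q_i\delta_{i-1})^2.
\]
The same bound holds with $\bar P_i$ in place of $P_{i,s}$, so $\delta_i\le2(q_i\delta_{i-1})^2$.

We claim that $\delta_i\le2^{-9-2i}\,2^{-2^i}$. This is true for $i=0$. If it is true for $i-1$, then $q_i\delta_{i-1}\le2^{-5-i}\,2^{-2^{i-1}}\le1$, and the recursion gives it for $i$. For one tree, the total variation distance between the two types is thus at most $\delta_L\le2^{-9}/K$. There are at most $K$ trees, and they are independent under each prior. This proves (i).

(ii) Let $G$ be the $n\times8N$ matrix with rows $g_t^\T$. The Gaussian norm bound $\Pr\{\|G\|>\sqrt n+\sqrt{8N}+t\}\le e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13) shows that $\|G\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. Condition on such a $G$. Then $H=-(a/\tau)G$ has norm at most one. If $Z'$ is a further independent standard normal vector, then
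\[
H(\tau\theta+Z)+(I-HH^\T)^{1/2}Z'
\]
has distribution $N(-aG\theta,I)$ given $\theta$. This is the conditional distribution of $(\varepsilon_t-a\theta^\T g_t)_{t=1}^n$. These observations can therefore be simulated from $\tau\theta+Z$, and the total variation distance is at most $2^{-9}+e^{-n/2}<1/10$.
\hfill$\Box$

\section{Minimax Lower Bounds}\label{sec:lower}

We now embed Problem (\ref{QP}) in Problem (\ref{MV}). The vector $\theta$ becomes a vector of unknown factor loadings.

\subsection{Long-Only Portfolios}

Let $\mathcal C_\kappa$ be the class of parameters with $\mu=0$ and $\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)$.

\begin{theorem}\label{thm:long}
There is an absolute constant $c>0$ with the following property. Suppose that Assumption \ref{ass:normal} holds, $X=\{x\ge0:\one^\T x=1\}$, $k\ge3$ and $\kappa\ge2^{14}$. Then in Problem (\ref{MV}), relative error
\[
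c\left(n^{-1/2}+\min\{1,k/n\}\,(\log k)^{-50\kappa^{-1/3}}\right)
\]
is unavoidable on $\mathcal C_\kappa$. If in addition $\kappa\ge(\log\log k)^3$, then $\inf_{\hat v}\sup_{\mathcal C_\kappa}\E|\hat v/v^*-1|$ lies between two positive absolute multiples of $\psi(n,k)$, and $v_n$ attains this order.
\end{theorem}

\noindent\textbf{Proof.} Let $K=\lfloor\min\{k,n\}/200\rfloor$. If $K<K_0$, then $\min\{1,k/n\}$ is at most an absolute multiple of $n^{-1/2}$, and Proposition \ref{pro:test}(ii) gives the lower bound. Suppose that $K\ge K_0$. Let $q$ be the largest power of two with $30q^3\le\kappa$. Then $q\ge8$ and $8/q\le50\kappa^{-1/3}$. Take the construction of Section \ref{sec:qp}, and put $M=k-m$ and $b=a\sqrt M$. By (\ref{size}) and $S\le N$,
\begin{equation}\label{small}
8N\le n,\qquad N\le M,\qquad 8m\le M,\qquad b^2N\le M/100,\qquad bS\le M/10.
\end{equation}

Define $V=M+bS$ and $U(\lambda)=M+\lambda^2m+2\lambda bS+b^2N$. We have $U(0)>0$, and (\ref{small}) gives $U(2)<2M\le2V$. Hence there is $\lambda\in(0,2)$ with $U(\lambda)=\lambda V$. Fix this $\lambda$ and write $U=U(\lambda)<2M$. None of these numbers depends on $\theta$.

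Let $f\in\Re^m$, $g$ and $\varepsilon\in\Re^M$ be independent standard normal vectors, where $g$ has one entry for each row of $B$. Split the assets into groups of sizes $m$ and $M$, with returns
\[
\xi'=f+B^\T g,\qquad \xi''=\varepsilon+\frac{\lambda\one^\T f-b\,\theta^\T g}{M}\,\one.
\]
For any $x=(x',x'')\in\Re^k$, with $t=\one^\T x''/M$, we have
\begin{equation}\label{var}
x^\T\Sigma x=\|x''\|^2+\|x'+t\lambda\one\|^2+\|Bx'-tb\theta\|^2.
\end{equation}

We first check the condition number. The last two terms of (\ref{var}) are the squared norm of $(x',Bx')+t(\lambda\one,-b\theta)$. By (\ref{small}), the second vector has squared norm $t^2(\lambda^2m+8b^2N)\le t^2M\le\|x''\|^2$. Together with Proposition \ref{pro:gap}(iii), this gives
\[
x^\T\Sigma x\le3\|x''\|^2+10q^3\|x'\|^2,\qquad \|x'\|^2\le2x^\T\Sigma x,\qquad \|x''\|^2\le x^\T\Sigma x.
\]
All eigenvalues of $\Sigma$ thus lie in $[1/3,10q^3]$, and $(0,\Sigma)\in\mathcal C_\kappa$.

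We next compare the optimal values. Portfolios with $t>0$ are dense in $X$. For a given $t$, the best choice of $x''$ in (\ref{var}) is $t\one$. Writing $x'=tbz$ turns the budget constraint into $t(M+b\one^\T z)=1$. Consequently,
\begin{equation}\label{ratio}
v^*=\inf_{z\ge0}\ \frac{M+\lambda^2m+2\lambda b\one^\T z+b^2\Phi_\theta(z)}{(M+b\one^\T z)^2}.
\end{equation}
Under $\pi_0$, the choice $z=z_\theta$ gives $v^*\le(U-\gamma b^2N)/V^2$. Under $\pi_1$, take any $z\ge0$ and put $D=b(\one^\T z-S)$. Then $b^2\|z-z_\theta\|^2\ge D^2/m$. By Proposition \ref{pro:gap}(ii), the numerator in (\ref{ratio}) is at least
\[
U+2\lambda D+\frac{D^2}{m}\ge\frac\lambda V(V+D)^2,
\]
where we used $U=\lambda V$ and $\lambda/V\le2/M\le1/m$. The denominator is $(V+D)^2$, so $v^*\ge\lambda/V=U/V^2$. The optimal values under the two priors are therefore separated by the relative gap
\[
\Delta=\frac{\gamma b^2N}{U}\ge\frac{\gamma a^2N}{2}=\frac{\tau^2\gamma N}{18n}.
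\]

It remains to compare the samples. The returns depend on $\theta$ only through the scalar $\one^\T\varepsilon/\sqrt M-a\theta^\T g$. They are a fixed function of this scalar, of $g$, of $f$ and of the component of $\varepsilon$ orthogonal to $\one$, and the last two are independent noise. By Proposition \ref{pro:hide}(ii), the two sample distributions are at total variation distance at most $1/10$. Hence relative error $\Delta/2$ is unavoidable.

Now $N\ge\min\{k,n\}/800$ and $\gamma\ge\frac1{12}(\log k)^{-50\kappa^{-1/3}}$. Taking the larger of $\Delta/2$ and the bound in Proposition \ref{pro:test}(ii) proves the first assertion. If $\kappa\ge(\log\log k)^3$, then $(\log k)^{-50\kappa^{-1/3}}\ge e^{-50}$, and the second assertion follows from Proposition \ref{pro:upper}.
\hfill$\Box$

\medskip

Theorem \ref{thm:long} is also informative when the condition number is bounded. For every $\epsilon>0$ there is a fixed $\kappa$, independent of $k$ and $n$, for which no estimator improves on the rate $\psi(n,k)$ by more than a constant times $(\log k)^\epsilon$. In particular, the rate $n^{-1/2}+k/(n\log k)$ cannot be attained for all $k\le n$, even over a class of covariance matrices with bounded condition number.

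\subsection{General Polyhedral Constraints}

Every polyhedron looks like an orthant after a suitable rescaling along a chain of its faces. We use this familiar geometric fact in the following form.

\begin{proposition}\label{pro:flag}
Let $1\le m\le d$. There are $m\times k$ matrices $T_h$, $h>0$, such that $T_hx\ge0$ for all $x\in X$, and such that for every $z\in\Re^m$ with $z\ge0$ there are points $x_h\in X$ with $T_hx_h\to z$ as $h\to0$.
\end{proposition}

\noindent\textbf{Proof.} The minimal nonempty faces of $X$ have dimension $\ell$, and every other nonempty face has a facet (Schrijver 1986, Chapter 8). Hence there is a strictly increasing chain $F_0\subset F_1\subset\cdots\subset F_m$ of nonempty faces. Choose $u_0\in F_0$ and $u_j\in F_j\setminus F_{j-1}$. Each face of a polyhedron is the zero set of a nonnegative affine function on it. We can thus choose affine functions $\phi_j\ge0$ on $X$ that vanish on $F_{j-1}$ and satisfy $\phi_j(u_j)=1$. They may be taken linear, since $\one^\T x=1$ on $X$. Define
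\[
(T_hx)_j=h^{-j}\phi_j(x),\qquad x_h=u_0+\sum_{i=1}^mh^iz_i(u_i-u_0).
\]
For small $h$, the point $x_h$ is a convex combination of $u_0,\ldots,u_m$. Since $\phi_j(u_i)=0$ for $i<j$, we have $(T_hx_h)_j=z_j+\sum_{i>j}h^{i-j}z_i\phi_j(u_i)\to z_j$.
\hfill$\Box$

\begin{theorem}\label{thm:poly}
There is an absolute constant $c>0$ such that, under Assumptions \ref{ass:normal} and \ref{ass:poly}, relative error $c\,\psi(n,d)$ is unavoidable in Problem (\ref{MV}) on the class with $\mu=0$ and arbitrary positive definite $\Sigma$. If $n\ge2\ell+2$, which always holds for a polytope, then
\[
\frac{2c}{5}\,\psi(n,d)\le\inf_{\hat v}\ \sup_{\mu,\Sigma}\ \E\left|\frac{\hat v}{v^*}-1\right|\le2\,\psi(n,d).
\]
\end{theorem}

\noindent\textbf{Proof.} Let $K=\lfloor\min\{d,n\}/200\rfloor$. As before, Proposition \ref{pro:test}(ii) supplies the term $n^{-1/2}$ and settles the case $K<K_0$. For $K\ge K_0$, take the construction of Section \ref{sec:qp} with $q$ so large that $\gamma\ge1/24$. Then $m\le d$ and $8N\le n$. Let $T_h$ be as in Proposition \ref{pro:flag}, let $\eta>0$, and define
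\[
\xi=(\varepsilon_0-a\theta^\T g)\one+aT_h^\T(f+B^\T g)+\eta\varepsilon,
\]
where the scalar $\varepsilon_0$ and the vectors $f,g,\varepsilon$ are independent and standard normal. The covariance matrix is positive definite, and for $x\in X$,
\[
x^\T\Sigma x=1+a^2\Phi_\theta(T_hx)+\eta^2\|x\|^2.
\]
Under $\pi_1$, Proposition \ref{pro:gap}(ii) gives $v^*\ge1+a^2N$ for all $h$ and $\eta$. Apply Proposition \ref{pro:flag} to the finitely many points $z_\theta$ of type $0$. If we choose first $h$ and then $\eta$ small enough, then $v^*\le1+a^2(1-\gamma/2)N$ throughout the support of $\pi_0$. Since $a^2N\le1$, the relative gap is at least $\gamma a^2N/4$. This is at least an absolute multiple of $\min\{1,d/n\}$.

The sample can be simulated from the observations in Proposition \ref{pro:hide}(ii) without knowledge of $\theta$. Proposition \ref{pro:test}(i) now gives the lower bound, and Proposition \ref{pro:upper} gives the upper bound.
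\hfill$\Box$

\subsection{Effect of Regularization}

Suppose that $k\le n/2$. For $X=\{x:\one^\T x=1\}$ we have $d=0$, and the minimax relative error has order $n^{-1/2}$. Now add a constraint $\|x\|_1\le\rho_0$ with $\rho_0\ge1$, or position limits $\|x\|_\infty\le\rho_0$ with $\rho_0>1/k$. Then $d=k-1$, and by Theorem \ref{thm:poly} the minimax relative error has order $n^{-1/2}+k/n$, with constants that do not depend on $\rho_0$.

The observation of Hu (2026) that regularization leaves the convergence rate unchanged concerns a fixed problem. Theorem \ref{thm:poly} shows that it does not extend to the best uniform rate when the number of assets grows. With either constraint, uniformly $\sqrt n$-consistent estimation in relative error is possible exactly when $k=O(\sqrt n)$. The hard covariance matrices depend on $\rho_0$, and we make no claim about their condition numbers.

\section{Alternative Mean-Variance Models}\label{sec:alt}

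So far the difficulty has come from the covariance matrix. We now show that the mean alone causes an error of the same order. For parameters $r,w,\sigma>0$, the three formulations studied in Hu (2026) are
\begin{align}
&\mathop{\mbox{minimize}}_{x\in X}\quad x^\T\Sigma x\quad\mbox{subject to}\quad\mu^\T x\ge r,\label{M1}\\
&\mathop{\mbox{minimize}}_{x\in X}\quad x^\T\Sigma x-w\mu^\T x,\label{M2}\\
&\mathop{\mbox{minimize}}_{x\in X}\quad -\mu^\T x\quad\mbox{subject to}\quad x^\T\Sigma x\le\sigma^2.\label{M3}
\end{align}
In this section $v^*$ is the optimal value of the formulation under consideration. A large relative error is easy to force by letting the expected returns vanish. We exclude this by keeping the maximal Sharpe ratio $\sup_{x\in X}\mu^\T x/\sqrt{x^\T\Sigma x}$ of order one.

\begin{theorem}\label{thm:three}
There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions \ref{ass:normal} and \ref{ass:poly} hold and that $\min\{d,n\}\ge C$. Fix one of Problems (\ref{M1}), (\ref{M2}) and (\ref{M3}), with any positive value of its parameter. Then there are a positive definite matrix $\Sigma$ and a finite set $\mathcal M$ of mean vectors such that relative error $c\min\{1,d/n\}$ is unavoidable on $\mathcal M\times\{\Sigma\}$. On this class the maximal Sharpe ratio lies in $[1/2,2]$, and the return or risk constraint, if present, is strictly feasible.
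\end{theorem}

\noindent\textbf{Proof.} Take $C=200K_0$, and choose $K$ and $q$ as in the proof of Theorem \ref{thm:poly}. Since $m+1\le d$, Proposition \ref{pro:flag} provides matrices $T_h$ with $m+1$ rows. Let $b=\tau/\sqrt n$ and
\[
\xi=T_h^\T\begin{pmatrix}1+\varepsilon_0\\ f+B^\T(g+b\theta)\end{pmatrix}+\eta\varepsilon,
\]
with independent standard normal $\varepsilon_0,f,g,\varepsilon$ as before. The covariance matrix does not depend on $\theta$. The sample can be simulated from $n$ independent copies of $g+b\theta$. Their sum divided by $\sqrt n$ is sufficient for $\theta$ and is distributed as $\tau\theta+Z$. By Proposition \ref{pro:hide}(i), the two sample distributions are at total variation distance at most $2^{-9}$.

For $x\in X$ and $(z_0,z)=T_hx$,
\[
\mu^\T x=z_0+b\theta^\T Bz,\qquad x^\T\Sigma x=z_0^2+\|z\|^2+\|Bz\|^2+\eta^2\|x\|^2.
\]
Let $R_\theta\ge1$ be the maximum of $(z_0+b\theta^\T Bz)/(z_0^2+\|z\|^2+\|Bz\|^2)^{1/2}$ over nonzero $(z_0,z)\ge0$. Optimizing along each ray shows that
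\begin{align*}
R_\theta^2&=\max_{(z_0,z)\ge0}\left\{2z_0+2b\theta^\T Bz-z_0^2-\|z\|^2-\|Bz\|^2\right\}\\
&=1+b^2\Big(8N-\min_{z\ge0}\Phi_\theta(z)\Big)\le2.
\end{align*}
By Proposition \ref{pro:gap}, $R_\theta^2=1+7b^2N$ under $\pi_1$ and $R_\theta^2\ge1+(7+\gamma)b^2N$ under $\pi_0$.

Every $x\in X$ satisfies $\mu^\T x\le R_\theta\sqrt{x^\T\Sigma x}$. The optimal values of the three problems are therefore at least
\begin{equation}\label{limits}
r^2/R_\theta^2,\qquad -w^2R_\theta^2/4,\qquad -\sigma R_\theta,
\end{equation}
respectively. If $(z_0,z)$ could range over the whole orthant and $\eta$ were zero, these bounds would be attained on a ray that attains $R_\theta$. For each $\theta$, choose a nonzero point on that ray whose objective value is arbitrarily close to the bound and which satisfies the constraint, if any, strictly. Approximate these finitely many points by Proposition \ref{pro:flag}, choosing first $h$ and then $\eta$ small. For all $\theta$ simultaneously, this gives strict feasibility, a Sharpe ratio of at least $1/2$, and an optimal value as close to (\ref{limits}) as we wish.

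Each value of $R_\theta^2$ under $\pi_0$ exceeds the value under $\pi_1$ by a factor of at least $1+\gamma b^2N/2$. Since $(1+t)^{-1/2}\le1-t/4$ on $[0,1]$, the absolute values in (\ref{limits}) under the two priors are separated by a relative gap of at least $\gamma b^2N/8$. With a sufficiently close approximation, Proposition \ref{pro:test}(i) applies with $\Delta=\gamma b^2N/16$. This is at least an absolute multiple of $\min\{1,d/n\}$.
\hfill$\Box$

\section{Conclusion}\label{sec:con}

For normal returns, we have determined the minimax order of the relative error in estimating the minimum variance over any polytope of fully invested portfolios. Over all positive definite covariance matrices, the sample approximation is optimal up to a constant factor, and the rate $n^{-1/2}$ extends to dimensions of order $\sqrt n$ and no further. For long-only portfolios, this conclusion needs condition numbers only of order $(\log\log k)^3$. For the three mean-variance formulations, we have proved the corresponding lower bound with a known covariance matrix.

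These are worst-case statements about the optimal value. The constants in the lower bounds are very small and have not been optimized, and bias correction may well be effective under a known factor structure. Our results do not cover curved feasible sets, such as those given by an $L_2$ constraint. We also leave open the exact long-only rate when the condition number is a fixed constant $\kappa\ge2^{14}$. In that case Theorem \ref{thm:long} and Proposition \ref{pro:upper} determine the rate only up to a factor of order $(\log k)^{50\kappa^{-1/3}}$.

\section*{References}

\begin{hangref}

\item Blakley, G. R., C. Meadows. 1985. Security of ramp schemes. {\it Advances in Cryptology: Proceedings of CRYPTO 84}, 242-268.

\item Blanchard, G., A. Carpentier, M. Gutzeit. 2018. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. {\it Electronic Journal of Statistics}, {\bf 12}(2) 3713-3735.

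\item Cai, T. T., M. G. Low. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it The Annals of Statistics}, {\bf 39}(2) 1012-1041.

\item Davidson, K. R., S. J. Szarek. 2001. Local operator theory, random matrices and Banach spaces. {\it Handbook of the Geometry of Banach Spaces}, Vol. I, North-Holland, Amsterdam, 317-366.

\item El Karoui, N. 2010. High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. {\it The Annals of Statistics}, {\bf 38}(6) 3487-3566.

\item Fan, J., J. Zhang, K. Yu. 2012. Vast portfolio selection with gross-exposure constraints. {\it Journal of the American Statistical Association}, {\bf 107}(498) 592-606.

\item Feldman, J., M. J. Wainwright, D. R. Karger. 2005. Using linear programming to decode binary linear codes. {\it IEEE Transactions on Information Theory}, {\bf 51}(3) 954-972.

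\item Forney, G. D. 1966. {\it Concatenated Codes}, MIT Press, Cambridge, Massachusetts.

\item Guigues, V., A. Juditsky, A. Nemirovski. 2017. Non-asymptotic confidence bounds for the optimal value of a stochastic program. {\it Optimization Methods and Software}, {\bf 32}(5) 1033-1058.

\item Gunther, N. L., A. N. Kercheval, O. Sowunmi. 2026. Understanding the long-only minimum variance portfolio. arXiv:2603.07692.

\item Hu, Z. 2026. Mean-variance portfolio selection: Statistical properties and distributionally robust optimization. arXiv:2610.15025.

\item Jagannathan, R., T. Ma. 2003. Risk reduction in large portfolios: Why imposing the wrong constraints helps. {\it The Journal of Finance}, {\bf 58}(4) 1651-1684.

\item Kan, R., D. R. Smith. 2008. The distribution of the sample minimum-variance frontier. {\it Management Science}, {\bf 54}(7) 1364-1380.

\item Koltchinskii, V., M. Zhilova. 2021. Efficient estimation of smooth functionals in Gaussian shift models. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 57}(1) 351-386.

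\item Lepski, O., A. Nemirovski, V. Spokoiny. 1999. On estimation of the $L_r$ norm of a regression function. {\it Probability Theory and Related Fields}, {\bf 113}(2) 221-253.

\item Markowitz, H. 1952. Portfolio selection. {\it The Journal of Finance}, {\bf 7}(1) 77-91.

\item Mossel, E., Y. Peres. 2003. Information flow on trees. {\it The Annals of Applied Probability}, {\bf 13}(3) 817-844.

\item Schrijver, A. 1986. {\it Theory of Linear and Integer Programming}, Wiley, Chichester.

\item Shamir, A. 1979. How to share a secret. {\it Communications of the ACM}, {\bf 22}(11) 612-613.

\item Tsybakov, A. B. 2009. {\it Introduction to Nonparametric Estimation}, Springer, New York.

\end{hangref}

\end{document}
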